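\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xk}{\xv_k}
\newcommand{\xkp}{\xv_{k+1}}
\newcommand{\xkm}{\xv_{k-1}}
\newcommand{\xd}{\xv_\bullet}
\newcommand{\wk}{\wv_k}
\newcommand{\zk}{\zv_k}
\newcommand{\delk}{\bm{\delta}_k}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\gf}{\nabla f}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
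\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Magnitudes and Signs:\\ A Short Convergence Proof for MIST}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MIST algorithm of Marjanovic, Ulfarsson and Hero applies hard thresholding with momentum to an $l_0$ penalized least squares criterion. Their main theorem states that a bounded sequence of iterates converges to a local minimizer. We give a short proof that uses only linear algebra and the Bolzano--Weierstrass theorem: the magnitudes of the entries, floored at the threshold, converge geometrically, and the signs are eventually constant. The proof covers every regression matrix and every admissible choice of momentum parameters, including two cases that the original argument does not reach. It also removes the boundedness hypothesis and gives a linear rate.
\end{abstract}

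\section{Introduction}

Sparse linear regression seeks to explain data $\yv\in\mathbb{R}^d$ by a few columns of a matrix $\A\in\mathbb{R}^{d\times m}$. A standard formulation is to minimize the criterion:
\begin{align}
F(\xv)=f(\xv)+\lambda\|\xv\|_0,\quad f(\xv)=\tfrac12\|\yv-\A\xv\|^2, \label{criterion}
\end{align}
where $\lambda>0$ and $\|\xv\|_0$ counts the non-zero entries of $\xv$. Marjanovic, Ulfarsson and Hero \cite{MUH14} introduced Momentumized Iterative Shrinkage Thresholding (MIST) for this problem. Our subject is their main result \cite[Theorem 3]{MUH14}: whatever $\A$ is, every bounded MIST sequence converges to a local minimizer of $F$.

\subsection{Previous Work}

The proof in \cite{MUH14} has five lemmas. They show that the steps $\xkp-\xk$ tend to zero, that thresholding passes to the limit along subsequences, that fixed points obey certain optimality conditions, that fixed points are strict local minimizers, and that limit points are fixed points. Ostrowski's theorem on connected limit sets is then used to obtain a single limit. We know of no later proof for MIST.

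Two cases of the theorem escape this argument. First, fixed points need not be strict or isolated minimizers, contrary to \cite[Lemma 4]{MUH14}. If $\A=[1\ \ 1]$, $\yv=4$, $\lambda=2$ and the step parameter is $\mu=4$, then every $(t,4-t)$ with $1<t<3$ is a fixed point at which $F=4$. Second, MIST allows arbitrary momentum parameters $\eta_k\in(0,1)$, but the estimate behind \cite[Lemma 1]{MUH14} carries the factor $(1-\eta_k)/(2\eta_k)$. Deducing from it that the steps vanish requires $\sup_k\eta_k<1$.

For related algorithms there are two standard routes. One shows that the steps vanish, so that the jump of the thresholding function freezes the support, and then analyzes the method on that support \cite{BD08,FW10,Lu14,ZLX14}. Zhang and Zhang \cite{ZZ17} treat a method with momentum in a similar way, but their extrapolation is confined to the current support and its weights stay below one. Neither restriction holds for MIST. The other route combines a sufficient decrease condition with the Kurdyka--{\L}ojasiewicz inequality \cite{ABS13,LP18}. The decrease estimate of \cite{MUH14} supplies no such condition when $\eta_k\to1$.

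\subsection{Paper Contribution}

We prove the full theorem by treating magnitudes and signs separately. The main observation is an elementary inequality (Lemma \ref{threshold lem}): although the function that hard thresholding minimizes is non-convex, it grows quadratically in the \emph{floored magnitudes} of the entries. These magnitudes therefore converge, for any $\eta_k$ and before anything is known about the support. It then remains only to show that the signs settle.

No closedness property of the thresholding map, description of fixed points, connectedness theorem or Kurdyka--{\L}ojasiewicz theory is needed, and no outside result on thresholding is assumed. Boundedness and a linear rate come out of the same argument.

Several ingredients are known, and we reprove them in a few lines each. The descent chain (\ref{chain}) is from \cite{MUH14}. The rate is obtained by Polyak's gradient inequality \cite{Polyak63}, applied to finitely many quadratics in the spirit of \cite{LP18}. Freezing the supports by showing that they are eventually nested appears in \cite{ZZ17}, and the test for local minimality is in \cite{Nikolova13,Lu14}.

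Section \ref{prelim section} treats the thresholding operator and Section \ref{algorithm section} recalls MIST. Section \ref{convergence section} states the theorem and the two lemmas behind it, Section \ref{conclusion section} concludes, and the Appendix holds the proofs.

\subsection{Notation}

We write $\vv[i]$ for an entry of $\vv$, $\vv[S]$ for the subvector indexed by $S$, and $\A_S$ for the columns of $\A$ indexed by $S$. The support of $\vv$ is $\supp\vv$, and $\sgn(\vv)\in\{-1,0,1\}^m$ is its vector of signs. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\vv\|_\B^2=\vv^T\B\vv$.

\section{Preliminaries} \label{prelim section}

MIST depends on a parameter $\mu>\|\A\|^2$. Replacing $(\A,\yv,\lambda,\mu)$ by $(\A/\sqrt\mu,\yv/\sqrt\mu,\lambda/\mu,1)$ divides $F$ and $\mu\Id-\A^T\A$ by $\mu$ and leaves the iterates unchanged. So we take $\mu=1$ and $\|\A\|<1$. Let $\tau=\sqrt{2\lambda}$ and $\B=\Id-\A^T\A\succ0$. The gradient step and the majorizing function are:
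\begin{align}
g(\vv)&=\vv-\gf(\vv)=\B\vv+\A^T\yv, \label{g}\\
Q(\uv,\vv)&=F(\uv)+\tfrac12\|\uv-\vv\|_\B^2. \label{Q}
\end{align}

\subsection{The Operators $\Pm$ and $\Mm$}

The thresholded gradient step of \cite{MUH14}, with its rule for ties, is:
\begin{align}
\Pm(\vv)[i]=
\begin{cases}
0 & \text{if } |g(\vv)[i]|<\tau,\\
0 & \text{if } |g(\vv)[i]|=\tau,\ \vv[i]=0,\\
g(\vv)[i] & \text{otherwise.}
\end{cases} \label{P}
\end{align}
It has two immediate properties.
\begin{itemize}
\item[(P$_1$)] Non-zero entries of $\Pm(\vv)$ have modulus at least $\tau$.
\item[(P$_2$)] For each $i$, the set $\{\vv:\Pm(\vv)[i]=0\}$ is convex.
\end{itemize}
For (P$_2$), let $\vv$ lie strictly between two points of the set. Since $g$ is affine, $|g(\vv)[i]|\le\tau$. Equality forces equality at both endpoints, and then $\vv[i]=0$.

We define the floored magnitudes by:
\begin{align}
\Mm(\vv)[i]=\max\{|\vv[i]|,\tau\}. \nonumber
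\end{align}
This map does not see the jump in (\ref{P}), because $\Mm(\Pm(\vv))=\Mm(g(\vv))$.

\begin{lemma} \label{threshold lem}
The point $\Pm(\vv)$ minimizes $Q(\cdot,\vv)$, and with $\kappa=\|\yv\|^2+m\tau^2$:
\begin{align}
2Q(\Pm(\vv),\vv)=\|\vv\|_\B^2-\|\Mm(\Pm(\vv))\|^2+\kappa. \label{value}
\end{align}
If $Q(\uv,\vv)\le Q(\Pm(\vv),\vv)+\eps^2/2$ with $\eps\ge0$, then:
\begin{align}
\|\Mm(\uv)-\Mm(\Pm(\vv))\|&\le\eps, \label{growth}\\
\|(\uv-g(\vv))[\supp\uv]\|&\le\eps. \label{on support}
\end{align}
\end{lemma}

The proof, given in the Appendix, amounts to completing a square.

\section{The Algorithm} \label{algorithm section}

The iteration of \cite{MUH14} is as follows. We also admit the endpoint values $\eta_k=0$ and $\eta_k=1$.

\noindent\rule{\columnwidth}{0.05cm}\\*
\textbf{MIST} \cite{MUH14}\\*[-0.2cm]
\rule{\columnwidth}{0.02cm}\\*
Start from any $\xv_{-1}=\xv_0$. For $k=0,1,2,\dots$:
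\begin{enumerate}
\item[(1)] Put $\zk=\Pm(\xk)$, $\delk=\xk-\xkm$ and:
\begin{align}
t_k=\frac{\delk^T\B(\zk-\xk)}{\|\delk\|_\B^2}\qquad(t_k=0\text{ if }\delk=0). \nonumber
\end{align}
\item[(2)] Pick any $\eta_k\in[0,1]$ and put $\alpha_k=2\eta_kt_k$.
\item[(3)] Put $\wk=\xk+\alpha_k\delk$ and $\xkp=\Pm(\wk)$.
\end{enumerate}
\vspace{-2mm}
\rule{\columnwidth}{0.05cm}

\vspace{1mm}
The momentum step does not move away from $\zk$, since:
\begin{align}
\|\zk-\xk\|_\B^2-\|\zk-\wk\|_\B^2=4\eta_k(1-\eta_k)t_k^2\|\delk\|_\B^2. \label{ball}
\end{align}
Together with the minimizing property of $\Pm$, this gives:
\begin{align}
F(\xkp)&\le Q(\xkp,\wk)\le Q(\zk,\wk) \nonumber\\
&\le Q(\zk,\xk)\le Q(\xk,\xk)=F(\xk). \label{chain}
\end{align}
So $F(\xk)$ decreases to a limit $F_\bullet\ge0$, and:
\begin{align}
\eps_k=\sqrt{2\big(F(\xk)-F(\xkp)\big)}\to0. \nonumber
\end{align}
Each inequality in (\ref{chain}) has slack at most $\eps_k^2/2$. Writing $S_k=\supp\xk$, we read off four estimates.
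\begin{itemize}
\item[(E$_1$)] $\|\xkp-\wk\|_\B\le\eps_k$.
\item[(E$_2$)] If $\zk[i]\ne0$, then $|g(\xk)[i]-g(\wk)[i]|\le\eps_k$.
\item[(E$_3$)] $\|\gf(\xk)[S_k]\|\le\eps_k$.
\item[(E$_4$)] $\|\Mm(\xkp)-\Mm(\xk)\|\le2\eps_k$.
\end{itemize}
Here (E$_1$) comes from the first inequality in (\ref{chain}). The second and fourth let us apply Lemma \ref{threshold lem} to $(\uv,\vv)=(\zk,\wk)$ and to $(\uv,\vv)=(\xk,\xk)$. The two instances of (\ref{on support}) give (E$_2$) and (E$_3$). The two instances of (\ref{growth}) place $\Mm(\xkp)$ and $\Mm(\xk)$ within $\eps_k$ of $\Mm(\zk)$, which gives (E$_4$).

\section{Convergence Analysis} \label{convergence section}

The following statement contains \cite[Theorem 3]{MUH14}.

\begin{theorem} \label{main thm}
Every sequence $\{\xk\}_{k\ge0}$ generated by MIST converges to a local minimizer $\xd$ of (\ref{criterion}). Moreover, $\|\xk-\xd\|=O(q^k)$ for some $q\in(0,1)$.
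\end{theorem}

It follows from one lemma on magnitudes and one on signs. The Appendix proves both, and then the theorem.

\begin{lemma} \label{magnitude lem}
The vectors $\Mm(\xk)$ converge, with error $O(q^k)$ for some $q\in(0,1)$. The norms $\|\xk\|_\B$ also converge.
\end{lemma}

Thus the iterates are bounded, and all their limit points lie on one ellipsoid. Momentum acts along a line, and a line meets an ellipsoid at most twice. This is the starting point for the second lemma.

\begin{lemma} \label{sign lem}
The vector $\sgn(\xk)$ is constant for all large $k$.
\end{lemma}

\begin{remark}
If $\sup_k\eta_k<1$, as the argument in \cite{MUH14} requires, then Lemma \ref{sign lem} is immediate. Indeed, (\ref{ball}) and (\ref{chain}) give $(1-\eta_k)\|\wk-\xk\|_\B^2\le\eps_k^2$, so $\xkp-\xk\to0$ by (E$_1$), while by (P$_1$) a change of sign needs a step of length at least $\tau$. The proof of Lemma \ref{sign lem} in the Appendix is needed only to let $\eta_k$ approach or equal $1$.
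\end{remark}

\section{Conclusion} \label{conclusion section}

Flooring the magnitudes at the threshold removes the discontinuity of hard thresholding from the estimates. The descent inequality then makes these magnitudes converge, and leaves only the signs to be settled. As a result, MIST converges linearly to a local minimizer for every regression matrix, every starting point and all $\eta_k\in[0,1]$.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{threshold lem}:} Write $u_i$, $g_i$, $h_i$ for the entries of $\uv$, $g(\vv)$, $\Mm(\Pm(\vv))$, so that $h_i=\max\{|g_i|,\tau\}$. Expanding (\ref{Q}) and using $\A^T\A+\B=\Id$:
\begin{align}
2Q(\uv,\vv)&=\|\vv\|_\B^2+\|\yv\|^2+\|\uv\|^2-2\uv^Tg(\vv)+\tau^2\|\uv\|_0 \nonumber\\
&=\|\vv\|_\B^2-\|\Mm(\Pm(\vv))\|^2+\kappa+\textstyle\sum_iD_i, \nonumber
\end{align}
where:
\begin{align}
D_i=
\begin{cases}
(u_i-g_i)^2+h_i^2-g_i^2 & \text{if } u_i\ne0,\\
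h_i^2-\tau^2 & \text{if } u_i=0.
\end{cases} \nonumber
\end{align}
Every $D_i$ is non-negative, and all vanish at $\uv=\Pm(\vv)$. This proves minimality and (\ref{value}). Under the hypothesis on $\uv$ we have $\sum_iD_i\le\eps^2$, and:
\begin{align}
u_i\ne0&\ \Rightarrow\ D_i\ge(u_i-g_i)^2\ge(\Mm(\uv)[i]-h_i)^2, \nonumber\\
u_i=0&\ \Rightarrow\ D_i\ge(\tau-h_i)^2=(\Mm(\uv)[i]-h_i)^2. \nonumber
\end{align}
Summing gives (\ref{growth}) and (\ref{on support}). \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{magnitude lem}:} For each index set $S$, let $\xv^S$ minimize $f$ over the vectors supported in $S$, and put $F_S=f(\xv^S)+\lambda|S|$. The map $\A_S^T$ is injective on the range of $\A_S$, and there are finitely many $S$. So there is a single $C>1$ such that $\|\rv\|^2\le C\|\A_S^T\rv\|^2$ for all $S$ and all $\rv$ in the range of $\A_S$.

Take $S=S_k$ and $\rv=\A(\xk-\xv^S)$. The normal equations give $F(\xk)-F_S=\frac12\|\rv\|^2$ and $\gf(\xk)[S]=\A_S^T\rv$. Hence, by (E$_3$):
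\begin{align}
0\le F(\xk)-F_{S_k}\le C\big(F(\xk)-F(\xkp)\big). \label{polyak}
\end{align}
So $F_{S_k}\to F_\bullet$. As $F_{S_k}$ takes finitely many values, it equals $F_\bullet$ for large $k$, and then (\ref{polyak}) reads:
\begin{align}
F(\xkp)-F_\bullet\le q^2\big(F(\xk)-F_\bullet\big),\quad q=\sqrt{1-1/C}. \nonumber
\end{align}
Therefore $\eps_k=O(q^k)$, and summing (E$_4$) proves the first claim.

Now use (\ref{value}) with $\vv=\wk$. Its left side tends to $2F_\bullet$ by (\ref{chain}), and $\Mm(\Pm(\wk))=\Mm(\xkp)$ converges. So $\|\wk\|_\B$ converges, and by (E$_1$) so does $\|\xk\|_\B$. \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{sign lem}:} The iterates are bounded by Lemma \ref{magnitude lem}, so any infinite set of indices has a subsequence along which:
\begin{align}
(\xkm,\xk,\xkp)\to(\av,\bv,\cv). \label{subsequence}
\end{align}
Along it, $\wv_{k-1}\to\bv$ and $\wk\to\cv$ by (E$_1$). By Lemma \ref{magnitude lem}, the points $\av,\bv,\cv$ have the same $\B$-norm and the same image under $\Mm$. In each step below, once the subsequence is chosen, $k$ denotes a large index in it.

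\vspace{1mm}

\emph{Step 1: eventually no entry joins the support.} Otherwise we can choose (\ref{subsequence}) with $\xk[i]=0\ne\xkp[i]$ for a fixed $i$. By (P$_1$):
\begin{align}
-\alpha_k\xkm[i]=\wk[i]\to\cv[i]\ne0. \nonumber
\end{align}
So $\xkm[i]\ne0$, and (P$_1$) gives $\av[i]\ne0=\bv[i]$. Hence $\alpha_k$ tends to some $\alpha\ne0$, and $\cv=\bv+\alpha(\bv-\av)$. The strictly convex quadratic $t\mapsto\|\bv+t(\bv-\av)\|_\B^2$ has equal values at $0$, $-1$ and $\alpha$. Thus $\alpha=-1$ and $\cv=\av$.

Since $\|\av\|_\B=\|\bv\|_\B$, we have:
\begin{align}
\av^T\big(g(\av)-g(\bv)\big)=\av^T\B(\av-\bv)=\tfrac12\|\av-\bv\|_\B^2>0. \nonumber
\end{align}
So some $j$ has $\av[j]\ne0$ and $g(\av)[j]\ne g(\bv)[j]$. As $(\xkm,\wv_{k-1})\to(\av,\bv)$ and $(\xk,\wk)\to(\bv,\av)$, estimate (E$_2$) at $k-1$ and at $k$ forces:
\begin{align}
\Pm(\xkm)[j]=\Pm(\xk)[j]=0. \label{both zero}
\end{align}
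Next, (\ref{chain}) and the minimality of $\zv_{k-1}$ give:
\begin{align}
Q(\zk,\xk)\le F(\xk)\le Q(\zv_{k-1},\xkm)\le Q(\zk,\xkm). \nonumber
\end{align}
That is, $\|\zk-\xk\|_\B\le\|\zk-\xk+\delk\|_\B$, so $2t_k\ge-1$ and $\alpha_k\ge-1$. Also $\alpha_k<0$, because $\alpha=-1$. Hence $\wk$ lies on the segment joining $\xkm$ and $\xk$. By (\ref{both zero}) and (P$_2$), $\xkp[j]=\Pm(\wk)[j]=0$. This contradicts $\xkp[j]\to\av[j]\ne0$.

The finite sets $S_k$ are therefore eventually non-increasing, and so eventually equal to one set $S$.

\vspace{1mm}

\emph{Step 2: eventually no entry changes sign.} Otherwise, by (P$_1$), we can choose (\ref{subsequence}) with $\sv=\bv-\cv\ne0$. This vector is supported in $S$, where $\gf(\bv)$ and $\gf(\cv)$ vanish by (E$_3$). So $\|\A\sv\|^2=\sv^T(\gf(\bv)-\gf(\cv))=0$, and consequently:
\begin{align}
g(\bv)-g(\cv)=\sv,\qquad \sv^T\gf(\xk)=0. \label{kernel}
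\end{align}
Take any $i$ with $\sv[i]\ne0$. Since $i\in S$, (P$_1$) and $\Mm(\bv)=\Mm(\cv)$ give $|\bv[i]|=|\cv[i]|$. So $\sv[i]=2\bv[i]$, which has the sign of $\xk[i]$. By (\ref{kernel}) and (E$_2$), $\Pm(\xk)[i]=0$. As $\xk[i]\ne0$, the rule for ties in (\ref{P}) gives the strict inequality in:
\begin{align}
|g(\xk)[i]|<\tau\le|\xk[i]|. \nonumber
\end{align}
So $\gf(\xk)[i]=\xk[i]-g(\xk)[i]$ is non-zero and also has the sign of $\xk[i]$. Summing over these $i$ gives $\sv^T\gf(\xk)>0$, which contradicts (\ref{kernel}). \qed

\vspace{2mm}

\noindent\textbf{Proof of Theorem \ref{main thm}:} By (P$_1$), for $k\ge1$:
\begin{align}
\xk[i]=\sgn(\xk[i])\,\Mm(\xk)[i]. \nonumber
\end{align}
So Lemmas \ref{magnitude lem} and \ref{sign lem} give $\|\xk-\xd\|=O(q^k)$ for a point $\xd$ whose support $S$ equals $S_k$ for large $k$. By (E$_3$), $\gf(\xd)[S]=0$. Hence $\xd$ minimizes the convex function $f$ over the vectors supported in $S$.

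Every $\xv$ close enough to $\xd$ satisfies $\supp\xv\supseteq S$ and $f(\xv)>f(\xd)-\lambda$. If $\supp\xv=S$, then $F(\xv)\ge F(\xd)$ by the minimality just shown. Otherwise $\|\xv\|_0\ge|S|+1$, and so $F(\xv)>F(\xd)$. Thus $\xd$ is a local minimizer of $F$. \qed

\begin{thebibliography}{10}

\bibitem{MUH14}
G.~Marjanovic, M.~O. Ulfarsson, and A.~O. Hero~III, ``MIST: $l_0$ sparse linear regression with momentum,'' arXiv:1409.7193, 2014.

\bibitem{BD08}
T.~Blumensath and M.~E. Davies, ``Iterative thresholding for sparse approximations,'' \emph{J. Fourier Anal. Appl.}, vol.~14, pp. 629--654, 2008.

\bibitem{FW10}
M.~Fornasier and R.~Ward, ``Iterative thresholding meets free-discontinuity problems,'' \emph{Found. Comput. Math.}, vol.~10, 2010, arXiv:0901.2605.

\bibitem{Lu14}
Z.~Lu, ``Iterative hard thresholding methods for $l_0$ regularized convex cone programming,'' \emph{Math. Program.}, vol.~147, 2014, arXiv:1211.0056.

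\bibitem{ZLX14}
J.~Zeng, S.~Lin, and Z.~Xu, ``Sparse regularization: Convergence of iterative jumping thresholding algorithm,'' arXiv:1402.5744, 2014.

\bibitem{ZZ17}
X.~Zhang and X.~Zhang, ``An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization,'' arXiv:1709.01668, 2017.

\bibitem{ABS13}
H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, pp. 91--129, 2013.

\bibitem{LP18}
G.~Li and T.~K. Pong, ``Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol.~18, pp. 1199--1232, 2018.

\bibitem{Polyak63}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp. 864--878, 1963.

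\bibitem{Nikolova13}
M.~Nikolova, ``Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer,'' \emph{SIAM J. Imaging Sci.}, vol.~6, no.~2, pp. 904--937, 2013.

\end{thebibliography}

\end{document}
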